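# Differential approximation of the strict rural postman problem beyond 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict rural postman problem (SRPP) asks for a Hamiltonian cycle of optimal weight containing a prescribed matching of a complete graph. Monnot proved that it is 1/2-differential approximable. We show that there is an absolute constant ε₀ > 0 such that its maximization and minimization versions are (2/3 + ε₀)-differential approximable in deterministic polynomial time, for arbitrary weights and an arbitrary matching. The constant ε₀ is very small and we do not evaluate it. We first reduce differential approximation to standard approximation of the maximization version, with an arbitrarily small loss, and then obtain a standard ratio above 2/3 for that version. When the weights lie in [a, ta] with t > 1, we deduce standard ratios above 3/(t + 2) for minimization and (2t + 1)/3t for maximization.

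**Keywords.** Approximate algorithms, differential ratio, rural postman, matching.

## 1. Introduction

An instance of SRPP consists of a complete graph K_n, non-negative edge weights d and a matching E′. The feasible solutions are the Hamiltonian cycles containing E′. Monnot [8, Theorem 4.2] obtained the differential ratio 1/2 by patching a maximum weight 2-matching in two ways. He derived the same ratio for the Hamiltonian path problem with two specified endpoints (see also [9]) and for the clustered traveling salesman problem with specified endpoints. To our knowledge, the bound for SRPP has not been improved since.

More is known for the traveling salesman problem, where E′ = ∅. Its differential ratio went from 2/3 (Hassin and Khuller [4]) to 3/4 − O(1/n) (Escoffier and Monnot [3]) and then to 3/4 (Amano and Makino [1]). Prescribed edges add a real difficulty, because Max SRPP contains the maximum asymmetric traveling salesman problem (Max ATSP): replace each city by a prescribed edge from its entrance to its exit, and give weight zero to all edges that do not represent arcs. For Max ATSP, the standard ratio 2/3 is due to Kaplan et al. [6], with a simpler algorithm by Paluch, Elbassioni and van Zuylen [11], and a preprint of Paluch [10] gives 7/10. These results concern only the standard ratio, and they assume that the direction in which each prescribed edge is traversed is known.

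Without this assumption, the path version of Max SRPP with a perfect matching of weight zero is called the scaffolding problem. Chen et al. [2] approximate it within a standard ratio close to 5/9, and Yamano and Shibuya [12] recently applied it to string compression.

We prove that SRPP is (2/3 + ε₀)-differential approximable for some absolute constant ε₀ > 0 (Theorem 5.1). The running time is polynomial but involves very large constants. We do not improve the bounds quoted above for the two special cases TSP and Max ATSP.

Three earlier ideas are used. Our relaxation adapts the half-edges of [11] to edges without a known direction. Treating separately the edges inside the cycles of a cover and those between cycles goes back to Kosaraju et al. [7] and Hassin and Rubinstein [5]. The random levels of Lemma 2.3 are a device from the study of linear arboricity (see Alon and Spencer [13]). Our main work is to show that whenever the relaxation rounds to only 2/3 of its value, its pieces can be joined at a profit.

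### 1.1. Approximate algorithms and ratios

Let OPT and WOR be the values of a best and a worst solution. A solution of value SOL has *standard ratio* min{SOL/OPT, OPT/SOL} and *differential ratio* (WOR − SOL)/(WOR − OPT). For a maximization problem, differential ratio at least r means

SOL ≥ r·OPT + (1 − r)·WOR.

Replacing d by d_max − d exchanges the two versions of SRPP and preserves the differential ratio, so we only consider maximization. We write x⁺ = max{x, 0} and x⁻ = max{−x, 0}, and extend all weight functions additively to sets.

Section 2 relates the two ratios. Section 3 presents an algorithm for the standard ratio, which is analyzed in Section 4. Section 5 gives the main theorem and its consequences.

## 2. From the standard ratio to the differential ratio

**Definition 2.1.** A *node* is an edge of E′ or a vertex not covered by E′. It has two *ports*: the ends of the edge, or two copies of the vertex. The other port of the node of u is denoted ū. A *link* uv joins ports of different nodes and has the weight of the corresponding edge. Its *twin* is ūv̄.

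A set of port-disjoint links is a *path system* if it forms no cycle on the nodes, where two parallel links count as a cycle. It is a *tour* if it forms one cycle through all the nodes. A port is *free* if no link of the set uses it.

Let m ≥ n/2 be the number of nodes. Instances with bounded m can be solved by enumeration. For m ≥ 3, the tours represent exactly the feasible solutions. We omit the constant d(E′) from their weights, which leaves the differential ratio unchanged and can only lower the standard ratio. Every path system extends to a tour. An isolated node counts as a path.

**Lemma 2.2.**

(i) *Let w be any real link weights and P a path system with j ≥ 2 paths. Let W be the total weight of the links joining free ports of different paths. In polynomial time, P can be completed to a tour by links of total weight at least W/(2j − 2).*

(ii) *Let c be non-negative link weights and A the maximum c-weight of a tour. There is a function y ≥ 0 on the ports, of sum at most 4A, such that c(uv) ≤ y(u) + y(v) for every link uv.*

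*Proof.* For (i), by symmetry a uniformly random completion contains each such link with probability 1/(2j − 2). Conditioned on containing e, it is a uniformly random completion of P + e. So we can fix the links one at a time without decreasing the conditional expectation.

For (ii), build a matching G of the ports greedily, by non-increasing weight. Let y(u) be the weight of the link of G at u, or 0 if there is none. The inequalities hold by the greedy rule. Deleting a lightest link from each cycle that G forms on the nodes leaves a path system of weight at least c(G)/2. Hence Σy = 2c(G) ≤ 4A. □

Fix an integer h ≥ 17 and assume m ≥ h⁵. Let Z be the polytope of vectors z on the links such that 0 ≤ z_e ≤ h⁻³ and the values at each port sum to 1. It contains the uniform vector.

**Lemma 2.3.** *For every z ∈ Z, there is a random path system, contained in the support of z, in which each port is free with probability at most 3/h.*

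*Proof.* Each node independently chooses a uniform level modulo h and a uniform port as its exit. Its other port is its entrance. A link is *active* if it joins an exit of some level i to an entrance of level i + 1. Given the choices of one of its nodes, this has probability 1/(2h).

Put x_e = 2h·z_e if e is active and x_e = 0 otherwise. Let D_u be the sum of x at the port u, and put

x′_uv = x_uv / max{1, D_u, D_v}.

Fix choices for the two nodes of e = uv that make e active. Then D_u − x_e is a sum of independent contributions from the other nodes, each coming from at most one active link. Its mean is at most 1, and its variance is at most Σ_{g∋u} 2h·z_g² ≤ 2/h². The expected positive part of a centered variable is at most half its standard deviation, so

E(D_u − 1)⁺ ≤ 2/h² + √2/(2h) ≤ 1/h.

The same holds for v. Since 1/max{1, a, b} ≥ 1 − (a − 1)⁺ − (b − 1)⁺, the conditional expectation of x′_e is at least (1 − 2/h)·2h·z_e.

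The vector x′ is a fractional matching between exits and entrances, hence a convex combination of matchings. Sample one and delete its links from level h − 1 to level 0. Levels increase along the remaining links, so they form a path system. It contains e with probability at least (1 − 1/h)(1 − 2/h)z_e ≥ (1 − 3/h)z_e. Summing at a port gives the result. □

Let 𝒜 be a polynomial algorithm which, for non-negative link weights, returns a tour of standard ratio at least ρ > 16/h.

**[Shifting_h]**

- *input:* link weights d on m ≥ h⁵ nodes;
- *output:* a tour SOL;

1. Minimize Σ d(e)z_e over Z. Let λ(u) be optimal dual multipliers of the port equations.
2. Put w(uv) = d(uv) − λ(u) − λ(v).
3. Run 𝒜 on w⁺. From its tour, delete h⁴ + 1 links of least w⁺-weight, and then all links with w < 0.
4. Complete the remaining path system by Lemma 2.2(i), applied to w.

**Theorem 2.4.** *The algorithm [Shifting_h] has differential ratio at least ρ − 16/h.*

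*Proof.* Passing from d to w shifts all tour weights equally, so we measure SOL, OPT and WOR with w. Let A and A′ be the maximum tour weights for w⁺ and w⁻. Then

OPT ≤ A and WOR ≤ A − A′. (2.1)

Let z be the optimum found in step 1. By complementary slackness, w ≤ 0 on the support of z, and w(e) < 0 implies z_e = h⁻³.

Complete the random path system of Lemma 2.3 arbitrarily. Its own links have non-positive weight. By Lemma 2.2(ii) for w⁺, the added links have expected weight at most (3/h)·4A. Thus

WOR ≤ 12A/h. (2.2)

Each port meets at most h³ negative links. So Lemma 2.2(ii) for w⁻ gives Σ_e w⁻(e) ≤ 4h³A′, and step 4 adds weight at least −2A′/h. Since h⁴ + 1 ≤ 2m/h, step 3 keeps weight at least (ρ − 2/h)A. With (2.1), we get

SOL ≥ (ρ − 4/h)A + (2/h)WOR.

Let r = ρ − 16/h. As 0 ≤ 1 − r − 2/h ≤ 1, inequalities (2.1) and (2.2) give

r·OPT + (1 − r)WOR ≤ rA + (2/h)WOR + 12A/h ≤ SOL. □

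## 3. The maximization version

In this section and the next, the link weights w are non-negative and OPT is the maximum weight of a tour.

### 3.1. A relaxation

A *cover* is a set of links that uses each port once and has at most one link between any two nodes. Its cycles therefore have at least three nodes.

**Lemma 3.1.** *In polynomial time, we can compute a cover M and classify its links as* plain *or* virtual *so that the following holds. Put F(uv) = w(uv) for a plain link and F(uv) = (w(ūv) + w(uv̄))/2 for a virtual link. Then F ≥ w on M, and every tour T satisfies*

F(M) ≥ F(T ∩ M) + w(T ∖ M). (3.1)

*Proof.* The four links between two nodes form two pairs of twins {a, a′} and {b, b′}. Name them so that 2μ := w(a) + w(a′) ≥ w(b) + w(b′) and w(b) ≥ w(b′). Put

f(a) = w(a), f(a′) = w(a′), f(b) = max{w(b), μ}, f(b′) = 2μ − f(b).

Then f ≥ w. Moreover, f(e) > w(e) implies e ∈ {b, b′} and f(e) ≤ μ.

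Since f(a) + f(a′) = f(b) + f(b′), there are numbers g(u) on the four ports such that f(uv) = g(u) + g(v) on the four links. Create two auxiliary vertices for this pair of nodes, joined by an edge of weight 0. Join the first to both ports of one node and the second to both ports of the other, with weights g.

Do this for every pair of nodes. In a perfect matching of the resulting graph, the two auxiliary vertices of a pair are either matched together or select exactly one link. So a maximum weight perfect matching gives a cover M maximizing f.

Call e ∈ M plain if f(e) = w(e), and virtual otherwise. Then F ≥ f on M, and

F(M ∖ T) ≥ f(M ∖ T) ≥ f(T ∖ M) ≥ w(T ∖ M). □

A *block* is a cycle of M or a *chain*, that is, one of the paths left by cutting some links of a cycle. The following notions refer to the links of M that belong to a given block.

- A *position* is a pair of consecutive nodes. Port-disjoint links at distinct positions form a path system, unless they occupy all the positions of a cycle.
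- X is the set of plain links, and τ = w(X).
- A port is plain or virtual if it lies on a link of that kind. For a plain port u, its *mate* u′ is the other end of its plain link.
- If ūv is a virtual link, then uv is the *spare* of u, and v is its *head*. We put σ(u) = w(uv), and σ(u) = 0 if u has no spare. Each virtual link thus gives two spares, which are twins.
- A *unit* is a plain link or a node lying between two virtual links. It has two ports and owns their spares. To *switch* a unit is to add its spares and, if it is a link, delete it. The resulting change of weight is α(U).

For a cycle C, every spare has exactly one owner. Therefore

F(C) = τ + ½Σσ(u), and so (2/3)F(C) = τ + (1/3)Σα(U). (3.2)

Let H be the multigraph on the units of C with one edge for each virtual link, joining the owners of its two spares. It follows the cyclic order of C. It is a cycle if no two plain links are consecutive, and a union of paths otherwise.

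Let X(S) be obtained from X by switching a set S of units. If S is independent in H, then X(S) consists of port-disjoint links at distinct positions. Indeed, two spares sharing a position or a port have adjacent owners, and the only plain link that a spare can meet at a port is its owner.

### 3.2. The algorithm

Call a link of M *weak* if it is virtual, or if it is plain and lies between two plain links. In the second case it owns no spare, so α = −w. Among any three consecutive links, one is weak. A cycle is *long* if it has at least 300 weak links, and *short* otherwise. Short cycles have fewer than 900 nodes.

Let C be a long cycle with ℓ weak links, numbered cyclically, and put a = Σ|α(U)|. For each i, consider cutting the weak links numbered i + 300j, for 0 ≤ j < ⌊ℓ/300⌋. The resulting chains have at most 1800 nodes. A unit is *affected* if it is a cut link or owns a spare of a cut link.

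For a uniformly random i, each weak link is cut with probability at most 1/300, and each unit is affected with probability at most 2/300. By Markov's inequality, some i satisfies both

Σ_{U affected} |α(U)| ≤ a/75 and w(spares of the cut links) ≤ F(C)/75. (3.3)

For a block B, let V(B) be the maximum weight of a path system on its nodes, where all links between these nodes are allowed. The *price* p(u) of a port u of B is the decrease of this maximum when u is required to be free.

**[Blocks.SRP]**

- *input:* non-negative link weights w on m > 1800 nodes;
- *output:* a tour SOL;

1. Compute the cover M of Lemma 3.1.
2. Keep each short cycle as a block. Cut each long cycle into chains so that (3.3) holds.
3. Compute all values V(B) and p(u) by enumeration.
4. Give each link uv between different blocks the gain w(uv) − p(u) − p(v). Compute a set N of such links, with at most one meeting each block, of maximum total gain.
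5. In each block, take a best path system leaving free the port used by N, if any. Add N and complete to a tour.

Blocks have bounded size and step 4 is a weighted matching problem, so the algorithm is polynomial. Adding N creates no cycle, since each block meets at most one of its links. Hence

SOL ≥ Σ_B V(B) + gain(N). (3.4)

## 4. Analysis of the algorithm

Fix an optimal tour T\*. The *chords* of a block B are the links of T\* with both ends in B. They form a path system Q. The ports of B covered by Q are *inner*, and the others form the set Ω of *outer* ports. Put

cap(B) = w(Q) + p(Ω).

The links of T\* between different blocks have total gain OPT − Σ cap(B), so we need upper bounds on cap. For a cycle C of M, let V(C) and cap(C) be the sums over its blocks, and define its *slack* as

s(C) = V(C) − (2/3)F(C).

We shall see that, apart from one configuration paid for by (3.1), small slack forces cap(C) to be noticeably smaller than F(C).

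### 4.1. Inserting chords

Fix a block and put Δ = V − τ. For a plain port u, to *open* u is to delete uu′ and add the spare of u′, if it exists. This costs

q(u) = w(uu′) − σ(u′) = σ(u) − α(uu′).

Opening any other port does nothing, and then q(u) = 0.

Suppose the block is a chain or has a virtual link. Then X is a path system, and it remains one after a single opening or after switching one plain link. Consequently, for every port u and every plain port t,

Δ ≥ 0, α(tt′) ≤ Δ, σ(t) ≤ q(t) + Δ, 0 ≤ p(u) ≤ q(u) + Δ. (4.1)

We usually insert a chord by opening its two ends. Three types of chords e = uv need a different treatment and are called *special*.

- **Type I:** u is plain and v is the head of the spare of u′ (after exchanging u and v if necessary).
- **Type II:** u and v are plain, and the spares of u′ and v′ are twins.
- **Type III:** the block is a cycle with exactly two virtual links, and e is the twin of a plain link adjacent to both.

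A chord of type I or II is *tied* to the port t = u′. For type II, we name the ends so that the spare of t is not in Q. This is possible because Q contains no pair of twins. Distinct chords are tied to distinct ports.

**Lemma 4.1.** *Let the block be a chain, or a cycle with at least four nodes and at least two virtual links. Let e = uv be a chord.*

(i) *If e is not special, then w(e) ≤ q(u) + q(v) + Δ + β(e). Here β(e) = α(U)⁻ if ū lies on a plain link U, and β(e) = 0 otherwise.*

(ii) *If e has type I or II and is tied to t, then w(e) + p(t) ≤ q(u) + q(v) + q(t) + 2Δ.*

(iii) *If e has type III and t is either port of its twin, then w(e) + p(t) ≤ q(t) + Δ.*

*Proof.* For (i): if e ∈ X, then w(e) = q(u) + q(v) + α(e), and (4.1) applies.

Otherwise, obtain P from X by opening u and v. Since e has neither type I nor type II, P consists of port-disjoint links at distinct positions, and u and v are free. In a cycle, some position is empty. Thus P is a path system of weight τ − q(u) − q(v). If P + e is a path system, we are done.

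Suppose instead that P contains a path R from ū to v̄. We claim that R contains no spare. If it contains the spare of u′, say, then the node of u′ has degree one in P and is an end of R. So v is the other port of this node, and v is virtual. Only one spare has then been added. But R leaves in the direction away from u, so it must go around the block through every position except that of uu′. This is impossible in a chain, and also in a cycle with two or more virtual links.

So R consists of plain links. Switch its first link U, the one at ū, and call the result P′. At most two spares are added:

- the spare of ū, if u is virtual;
- the spare of v̄, if R = {U} and v is virtual.

Their twins have heads u and v, so they are not in P, and the positions used are empty. The head of the first spare is not v: otherwise e would be a virtual link and R the whole remainder of the cycle. Likewise, the head of the second is not u. Hence P′ is a path system with u and v free.

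A path of P′ from ū to v̄ cannot cross the position of U. It would have to go around the other side, starting and ending with the two new spares. Then P = X and all remaining positions are plain, so e has type III, which is excluded. Thus P′ + e is a path system. Its weight is τ − q(u) − q(v) + α(U) + w(e) ≤ V, which proves (i).

For (ii), define

- P_e = X − uu′ + e for type I;
- P_e = X − uu′ − vv′ + e + (the spare of v′) for type II.

The chord e spans two or three consecutive positions, including the empty position of uu′ and exactly one virtual position. In a cycle, the other side contains an empty virtual position. So P_e is a path system. It leaves t free and has weight

w(P_e) = τ + w(e) − q(u) − q(v) − σ(t). (4.2)

This is at most V − p(t), and (4.1) gives (ii).

For (iii), open t in X and add e at the position of tt′. One virtual position stays empty and t is free. Hence τ − q(t) + w(e) ≤ V − p(t). □

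In a chain, a tied chord can be inserted together with the chord at its tied port.

**Lemma 4.2.** *In a chain, let e = uv be tied to t, and let e′ = tz be a chord. Then*

w(e) + w(e′) ≤ q(u) + q(v) + q(t) + q(z) + 3Δ.

*Proof.* Let N₁, N₂, … be consecutive nodes with u ∈ N₁ and t ∈ N₂, and let t̄y be the virtual link from N₂ to N₃. By (4.1) and (4.2), it suffices to free z in P_e, at cost at most q(z) + Δ, so that e′ can be added. In the modifications below, the position N₁N₂ remains empty, so e lies on no cycle before e′ is added.

*Type I.* Here v = y, and N₂ is isolated in P_e. Open z. The added spare does not have head y, since z ≠ u. If N₂ remains isolated, we can add e′. Otherwise the added spare has head t̄, which means that z′ = ȳ and z ∈ N₄. The position N₃N₄ is then empty and separates z from t, so again we can add e′.

*Type II.* Here v′ = ȳ, and {N₂, N₃} is a component of P_e. We have z ≠ y, because ty is the spare of t and is not in Q. If z = v′, replace the spare of v′ by e′, at cost σ(z) ≤ q(z) + Δ. Otherwise z lies outside N₂ and N₃. Since z ∉ {u, v}, opening z leaves {N₂, N₃} as a component, and we can add e′. □

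### 4.2. Long cycles

**Lemma 4.3.** *Let B be a chain with k nodes, and let b be the sum of α(U)⁻ over its plain links. Then*

cap(B) ≤ (7/5)τ + (11/5)b + (2k + 1)Δ.

*Proof.* Put q̂(u) = q(u) + Δ, so that q̂ ≥ p ≥ 0. The sum of q over all ports is τ − Σ_{U∈X} α(U). So the sum Π of q̂ over all ports is at most τ + b + 2kΔ. Let I be the set of inner ports.

Form a multigraph on the chords as follows. Each plain link having a tied inner port gives an edge between the two chords at its ports. The weight of this edge is the sum of q̂ over the tied ports of the link. The multigraph has maximum degree two and no loops, so some matching carries at least a third of its weight.

Apply Lemma 4.2 to the matched pairs and Lemma 4.1 to the other chords. For the outer ports whose price has not yet been counted, use p ≤ q̂. Each port is then charged q̂ once. There is a second charge q̂(t) only when an unmatched chord is tied to an inner port t, and these second charges total at most (2/3)q̂(I). Each plain link occurs in at most two terms β(e). Therefore

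cap(B) ≤ Π + 2b + (2/3)q̂(I).

Since w(Q) ≤ V, we also have

cap(B) ≤ τ + Δ + q̂(Ω).

Three times the first inequality plus twice the second gives

5 cap(B) ≤ 5Π + 6b + 2τ + 2Δ ≤ 7τ + 11b + (10k + 2)Δ. □

**Proposition 4.4.** *Every long cycle satisfies s(C) ≥ 0 and cap(C) ≤ (29/30)F(C) + 15000·s(C).*

*Proof.* Unsubscripted quantities refer to C before cutting. Let a₊ = Σα⁺ and a₋ = Σα⁻, so that a = a₊ + a₋.

At least one unit is affected, so the unaffected units induce a union of paths in H. Choose an independent set S among them carrying at least half of their total α⁺-weight, using only units with α > 0. Removing the cut plain links from X(S) gives path systems in the chains. By (3.3),

V(C) ≥ τ + a₊/2 − a/75.

With (3.2), this yields s ≥ a₊/6 + a₋/3 − a/75 ≥ a/7.

We now sum the quantities of Lemma 4.3 over the chains of C. By (3.2) and (3.3),

- Στ_B ≤ τ ≤ (2/3)F + a/3;
- Σb_B ≤ a + F/75, since cutting lowers α only by removing spares;
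- ΣΔ_B = s + (a₊ − a₋)/3 + w(cut plain links) ≤ s + a/3 + a/75 ≤ 4s.

Thus cap(C) ≤ (14/15 + 11/375)F + (8/3)a + 3601·4s. The claim follows from a ≤ 7s. □

### 4.3. Short cycles

One configuration requires a correction term. Suppose C is a triangle with exactly two virtual links e₁ and e₂, and Q consists of the two spares owned by the node between them. Then put

η(C) = (F(e₁) + F(e₂) − w(Q))⁺.

In all other cases put η(C) = 0. Exchanging the two ports of that node in T\* gives a tour containing e₁ and e₂ in place of Q. Do this wherever η > 0 and apply Lemma 3.1. We obtain

F(M) ≥ OPT + Σ_C η(C). (4.3)

The next lemma uses no optimality property of M or T\*. It holds for any cycle with links labelled plain or virtual, any path system Q on its nodes, and any non-negative weights on the links between its nodes.

**Lemma 4.5.** *A cycle taken as a single block has s ≥ 0. If s = η = 0 and the weights are not all zero, then cap < F.*

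*Proof.* Let k be the number of nodes. When s = 0 and the weights are not all zero, we have F = 3V/2 > 0, so the goal is cap < 3V/2.

The path system Q leaves every outer port free. So w(Q) + p_max ≤ V, where p_max is the largest price in Ω. Hence

cap ≤ V + p(Ω) − p_max. (4.4)

In particular,

cap ≤ V + p(Ω)/2 if at most two outer ports have a positive price. (4.5)

We need one more inequality. Suppose that Lemma 4.1 applies, that α ≥ 0, and that p ≤ q on all ports. Suppose also that there are j special chords, tied to distinct ports, where a chord of type III may be tied to either port of its twin. Write Σq for the sum over all ports and I for the set of inner ports. Summing Lemma 4.1 gives cap ≤ Σq + q(I) + (|Q| + j)Δ. Adding (4.4), we get

2 cap ≤ 2Σq + V + (|Q| + j)Δ − p_max. (4.6)

Call the cycle *balanced* if Δ = 0 and α vanishes on all units. In each of the four cases below, we show that s ≥ 0, and that s = η = 0 implies either the goal or that the cycle is balanced with k ≥ 4. Balanced cycles are treated last.

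**Case 1: k = 3.** Delete one link, and replace each remaining virtual link by its spare at a port of the deleted link. The three path systems obtained in this way use each plain link twice and each spare once. Their total weight is 2F, so s ≥ 0.

Assume s = η = 0. All three systems then have weight V. A virtual port u is free when the link at ū is deleted. A port without a spare is free when its own link is deleted. So only plain ports with a spare can have a positive price, and these satisfy p ≤ σ. With zero or three virtual links there is no such port, and cap ≤ V.

Otherwise there are two such ports, t₁ and t₂. Since the three systems have equal weight, σ(t₁) + σ(t₂) = V. Suppose that cap ≥ 3V/2. By (4.4), both ports are outer, and

p(t₁) = p(t₂) = σ(t₁) = σ(t₂) = w(Q) = V/2.

Consequently, no path system of weight greater than V/2 leaves t₁ or t₂ free. Let Y be the node containing neither port, and let e be any chord of positive weight.

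Suppose there is one virtual link. It is t̄₁t̄₂, and both plain links have weight V/2. If e = t̄₁t̄₂, combine e with the plain link at t₁. If e joins t̄_i to Y, combine it with the spare of t_i. In both cases we get a path system of weight greater than V/2 leaving t₁ or t₂ free, a contradiction.

Suppose there are two virtual links, t̄₁y₁ and t̄₂y₂, where y₁ and y₂ are the ports of Y. If e is t̄₁t̄₂ or t̄₁y₁, combine it with the spare t₂y₂. If e is t̄₂y₂, combine it with t₁y₁. This gives the same contradiction.

So every positive chord is one of the spares t̄₁y₂ and t̄₂y₁ owned by Y. Each of these has weight V − τ. Together they leave t₁ free, so each has weight at most V/4. Since w(Q) = V/2, both belong to Q and have weight V/4. The two virtual links then have total F-value 3V/4, so η = V/4 > 0, a contradiction.

**Case 2: k ≥ 4, and there are exactly two virtual links, which are consecutive.** Let Y be the node between them, and let t₁ and t₂ be the two plain ports with a spare. These ports lie on different plain links. Consider three path systems:

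- X with one spare owned by Y;
- X with the other spare owned by Y;
- the spares of t₁ and t₂ alone.

Their total weight is 2F, so s ≥ 0.

If s = 0, all three have weight V. Every port other than t₁ and t₂ is free in one of them. Deleting a plain link from the first system shows that p(t₁) + p(t₂) ≤ τ. By (4.5), cap ≤ V + τ/2, which suffices if Δ > 0.

If Δ = 0, both spares of Y have weight zero, and plain links have α ≤ 0 by (4.1). Since Σα = 0 by (3.2), the cycle is balanced.

**Case 3: k ≥ 4 and H is a triangle.** There are three virtual links and ν = k − 3 plain links, with 1 ≤ ν ≤ 3. Switching any one unit gives a path system, so s ≥ 0 by (3.2). If s = 0, all three units have α = Δ. We may assume Δ > 0, since otherwise the cycle is balanced.

A virtual port is covered by at most two of the three single switches, so its price is zero. For a plain port u, switch the unit owning the twin of the spare of u, and then open u. The three added spares occupy different virtual positions, and the position of uu′ is empty. This is a path system of weight V − q(u) with u free. Hence p ≤ q everywhere. Also Σq = τ − νΔ < V.

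If at most two plain ports are outer, (4.5) gives the goal. Otherwise |Ω| ≥ 4, because |Ω| is even, and so |Q| ≤ k − 2 = ν + 1. There is no chord of type III, and each special chord has an inner plain port, so j ≤ 2ν − 3. Now (4.6) gives

2 cap ≤ 2(τ − νΔ) + τ + Δ + (3ν − 2)Δ = 3τ + (ν − 1)Δ < 3V.

**Case 4: all remaining cycles.** If there is no virtual link, deleting a lightest link gives V ≥ 3F/4. So s ≥ 0, with equality only if all weights vanish.

Otherwise H is bipartite or an odd cycle of length at least five. In the second situation, some independent set S has α(S) ≥ (2/5)Σα⁺. It leaves an edge of H uncovered, so X(S) is a path system.

In the first situation, some independent set S has α(S) ≥ ½Σα⁺. If X(S) occupies all positions, then S contains only nodes, and their spares occupy all virtual positions. As Case 2 is excluded, there are at least four of these spares. Deleting a lightest one costs at most α(S)/4.

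In every event V ≥ τ + (3/8)Σα⁺. By (3.2),

s ≥ (1/24)Σα⁺ + (1/3)Σα⁻.

So s ≥ 0, and s = 0 implies that the cycle is balanced.

**Balanced cycles with k ≥ 4.** Since the weights are not all zero, there is a virtual link. We have Σq = τ = V, and p ≤ q by (4.1). Moreover q = σ on plain ports.

If there is exactly one virtual link, some plain link is weak, and its weight is −α = 0. Cutting it gives a chain on the same nodes with Δ = b = 0. Lemma 4.3 yields cap ≤ 7V/5.

Suppose there are at least two virtual links. Consider a chord e of type III, if there is one, and let U be its plain twin.

- If U has an outer port, tie e to the mate of that port. No chord of type I or II is tied there.
- If both ports of U are inner and w(U) > 0, recall that only four ports have a spare, and two of them belong to U. So at most two outer ports have a positive price, and p(Ω) ≤ V − w(U). Then (4.5) gives the goal.
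- If both ports are inner and w(U) = 0, Lemma 4.1(iii) gives w(e) = 0. Then e satisfies the bound for non-special chords and needs no tie.

We may therefore apply (4.6), which gives 2 cap ≤ 3V − p_max. This suffices if p_max > 0. If p_max = 0, then (4.4) gives cap ≤ V. □

**Proposition 4.6.** *There are absolute constants γ > 0 and K such that every cycle of M satisfies*

cap(C) ≤ (1 − γ)F(C) + K(s(C) + η(C)).

*Proof.* Long cycles are covered by Proposition 4.4.

For a short cycle, fix the number of nodes, the plain and virtual labels, and Q. There are finitely many such choices. For each one, F, cap, s and η are continuous, positively homogeneous, piecewise linear functions of the weights inside the cycle. Divide the non-negative orthant into finitely many polyhedral cones on which all four functions are linear. Take a finite set of non-zero generators for each cone.

By Lemma 4.5, each generator satisfies either s + η > 0, or s + η = 0 and cap < F. Choose γ ≤ 1/30 small enough for all generators of the second kind. Then choose K ≥ 15000 large enough for all those of the first kind. The inequality extends to each cone by linearity. □

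**Theorem 4.7.** *The algorithm [Blocks.SRP] has standard ratio at least 2/3 + γ/(2K).*

*Proof.* The links of T\* between different blocks form a loopless multigraph on the blocks, of maximum degree at most 3600. Greedy edge coloring splits it into 2K matchings, some possibly empty. Hence

gain(N) ≥ (OPT − Σ cap(C))/(2K).

Let s and η now denote the totals over all cycles. Both are non-negative. By (3.4) and Proposition 4.6,

SOL ≥ (2/3)F(M) + s + (OPT − (1 − γ)F(M))/(2K) − (s + η)/2
  ≥ (2/3 − (1 − γ)/(2K))·F(M) + OPT/(2K) − η/2.

The coefficient of F(M) exceeds 1/2. So (4.3) gives SOL ≥ (2/3 + γ/(2K))·OPT. □

## 5. The strict rural postman problem

**Theorem 5.1.** *There is an absolute constant ε₀ > 0 such that Max SRPP and Min SRPP are (2/3 + ε₀)-differential approximable in deterministic polynomial time.*

*Proof.* Put ε₀ = γ/(4K) and h = ⌈16/ε₀⌉. Solve the instances with m < h⁵ by enumeration. On the others, run [Shifting_h] with 𝒜 = [Blocks.SRP]. By Theorems 2.4 and 4.7, the differential ratio is at least 2/3 + 2ε₀ − 16/h ≥ 2/3 + ε₀. The minimization version follows by Section 1.1. □

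### 5.1. Consequences for other routing problems

Let HPP_{s,p} be the Hamiltonian path problem with specified endpoints s and p. Let CTSP_{s_i,p_i} be the clustered traveling salesman problem in which each cluster has two specified endpoints. For a problem π, let π[t] be its restriction to instances with d_max ≤ t·d_min.

Monnot showed that a differential ratio r for SRPP gives the same differential ratio for HPP_{s,p} and CTSP_{s_i,p_i} [8, Proposition 4.4]. He also showed that, for these three problems, a differential ratio r gives the standard ratios 1/(t − (t − 1)r) for Min π[t] and ((t − 1)r + 1)/t for Max π[t] [8, Theorem 2.4]. Theorem 5.1 therefore implies the following.

**Corollary 5.2.** *Let π be SRPP, HPP_{s,p} or CTSP_{s_i,p_i}, and fix t > 1. Then:*

- *π is (2/3 + ε₀)-differential approximable;*
- *Min π[t] is approximable with a standard ratio greater than 3/(t + 2);*
- *Max π[t] is approximable with a standard ratio greater than (2t + 1)/3t.*

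The corresponding bounds in [8] are 1/2, 2/(t + 1) and (t + 1)/2t.

## 6. Conclusion

We have raised the differential ratio of SRPP from 1/2 to a constant above 2/3. By Theorem 2.4, any better standard ratio for Max SRPP will carry over to the differential ratio, up to an arbitrarily small loss.

Our margin over 2/3 is small, mainly because the blocks are large and each receives only one external link. Joining a block to several others at once might give a substantial margin. It remains open whether SRPP admits the differential ratio 3/4 known for the traveling salesman problem.
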